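# On Generalization of GANs with Spectrum Control: A Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2018) proved that a generative adversarial network (GAN) trained on $n$ samples generalizes at the rate $\tilde O(\sqrt{d^2L/n})$ if its discriminator has width $d$, depth $L$, and weight matrices of spectral norm at most one. We prove their theorem from the inequalities of Hoeffding and Markov, with no net, symmetrization, or chaining. The weights at which the sample is misleading occupy little volume, while every discriminator is imitated by a set of weights of larger volume. Hence every discriminator is close to one at which the sample is accurate. A second short argument, independent of the first, removes the sample size, the width, and the norm bounds from the logarithmic factor.

## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generator to data by playing it against a discriminator. Given samples $x_1,\dots,x_n$ from a distribution $\mu$, training solves

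$$
\min_{\nu\in\mathcal D_G}\ \max_{W}\ \frac1n\sum_{j=1}^n\phi\big(\mathcal A(D_W(x_j))\big)+\mathbb E_{x\sim\nu}\,\phi\big(1-\mathcal A(D_W(x))\big).
\tag{1.1}
$$

Here $\mathcal D_G$ is the family of distributions available to the generator, $D_W$ is the discriminator, and $\phi$ and $\mathcal A$ are fixed scalar functions. Following Miyato et al. (2018), one often bounds the spectral norms of the weight matrices of $D_W$. The main theorem of Jiang et al. (2018) says that, under such bounds, a near-optimal solution of (1.1) is also near-optimal for $\mu$ itself.

Their proof starts from a layer-by-layer estimate of how $D_W$ depends on $W$. Such estimates also appear in Bartlett et al. (2017), Neyshabur et al. (2018), and Li et al. (2018). It then uses McDiarmid's inequality twice, symmetrization, Talagrand's contraction lemma, covering numbers of matrix balls, and Dudley's entropy integral.

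The simplest earlier route that we know inserts the same estimate into the argument of Arora et al. (2017); see Zhao (2026) for a recent account of that argument. One constructs a net of the weights, bounds its size, and combines Hoeffding's inequality with a union bound. This leaves $n$ inside the logarithm. Long and Sedghi (2020) remove it for Lipschitz-parameterized classes by invoking an empirical process inequality of Giné and Guillou (2001). The recent bounds of Liu (2025) for general processes, and of Shamir (2026) under additional Frobenius norm constraints, both pass through Dudley's integral.

We show that the weights need not be discretized. Given the layer-by-layer estimate, the theorem of Jiang et al. follows by comparing two volumes. Applying the same volume estimate around one extremal pair of weights gives the sharper rate $\sqrt{d^2L\log(16L)/n}$. Our contribution is the proofs, since both rates can be reached by the methods above.

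Several ideas are borrowed. Shrinking a convex set toward one of its points is the device by which Blum and Kalai (1999) analyze universal portfolios. Averaging a tail bound over the parameters and then applying Markov's inequality is the basic step of PAC-Bayesian analysis (McAllester, 1999). Shawe-Taylor and Williamson (1997) already bound generalization by the volume of a parameter ball. Our second argument uses the double integral of Garsia, Rodemich and Rumsey (1970). We replace their iteration by a comparison of two balls and the absorption of a Hölder seminorm, both familiar from regularity theory.

Section 2 describes the method, Section 3 states the bounds, and Section 4 concludes. Appendix A contains the complete proofs.

**Notations:** We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[L]=\{1,\dots,L\}$. Logarithms are natural. The symbol $O(\cdot)$ hides an absolute constant, and $\tilde O(\cdot)$ also hides logarithmic factors.

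## 2 Methodology

For $W=(W_1,\dots,W_L)$ with $W_i\in\mathbb R^{d_{i+1}\times d_i}$ and $d_{L+1}=1$, the discriminator with activations $\sigma_i$ is

$$
D_W(x)=W_L\,\sigma_{L-1}\big(W_{L-1}\cdots\sigma_1(W_1x)\cdots\big).
$$

Its width is $d=\max_{i\in[L]}d_i$, and it has $p=\sum_{i=1}^L d_id_{i+1}\le d^2L$ parameters.

### 2.1 Shrunken Copies

Spectrum control with bounds $B_{W_i}>0$ confines the weights to the convex body

$$
K=\{W:\ \|W_i\|_2\le B_{W_i}\ \text{ for all } i\in[L]\}\subset\mathbb R^p .
$$

Let $\pi$ be the uniform probability measure on $K$. For $W\in K$ and $t\in(0,1]$, convexity and the scaling of Lebesgue measure give

$$
(1-t)W+tK\subseteq K,\qquad \pi\big((1-t)W+tK\big)=t^p .
\tag{2.1}
$$

This is all the geometry we need.

### 2.2 From Most Weights to All Weights

When $tL$ is small, every point of the copy in (2.1) computes nearly the same function as $W$. We use this in two ways.

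• **One Copy:** With high probability, the weights with a large sampling error have measure less than $t^p$. They therefore cannot fill any copy.

• **Two Copies:** Take the pair of weights at which the sampling error has its largest Hölder quotient. By maximality, half of the difference in error persists between two small copies around this pair. An exponential moment then bounds the quotient.

## 3 Theory

We use the setting of Jiang et al. (2018), whose distance comes from Arora et al. (2017).

**Definition 3.1** ($\mathcal F$-distance). For a class $\mathcal F$ of functions $\mathbb R^{d_1}\to[0,1]$ and distributions $\mu,\nu$ on $\mathbb R^{d_1}$, put

$$
d_{\mathcal F,\phi}(\mu,\nu)=\sup_{f\in\mathcal F}\Big\{\mathbb E_{x\sim\mu}\,\phi(f(x))+\mathbb E_{x\sim\nu}\,\phi(1-f(x))\Big\}-2\phi(1/2).
$$

**Assumption 3.2.** Each $\sigma_i$ is $1$-Lipschitz and vanishes at $0$. The function $\mathcal A$ is $1$-Lipschitz, $\phi$ is $\rho_\phi$-Lipschitz, and $\mathcal F\subseteq\{\mathcal A\circ D_W:W\in K\}$. The samples are independent with law $\mu$, and $\|x_j\|_2\le B_x$ almost surely.

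Jiang et al. also take $\phi$ concave and $\mathcal F$ closed under $f\mapsto1-f$. We need neither condition. Set $\beta=B_x\prod_{i=1}^LB_{W_i}$. We assume $\rho_\phi\beta>0$, since otherwise there is no sampling error.

Let $\hat\mu_n$ be the empirical distribution, and let $\nu_n$ satisfy

$$
d_{\mathcal F,\phi}(\hat\mu_n,\nu_n)\le\inf_{\nu\in\mathcal D_G}d_{\mathcal F,\phi}(\hat\mu_n,\nu)+\epsilon .
$$

The quantity to be bounded is

$$
\Delta_n=d_{\mathcal F,\phi}(\mu,\nu_n)-\inf_{\nu\in\mathcal D_G}d_{\mathcal F,\phi}(\mu,\nu).
$$

**Theorem 3.3.** *Let Assumption 3.2 hold, and fix $n\ge1$, $\delta\in(0,1)$ and $s\in(0,1]$. With probability at least $1-\delta$,*

$$
\Delta_n\le\rho_\phi\beta\left(8s+\sqrt{\frac{8\big(p\log(L/s)+\log(2/\delta)\big)}{n}}\right)+\epsilon .
\tag{3.1}
$$

*In particular, for $n\ge\max\{2,(dL\beta^2)^{-2}\}$, with probability at least $1-\delta$,*

$$
\Delta_n\le O\left(\frac{\rho_\phi\beta\sqrt{d^2L\log(\sqrt{dn}\,L\beta)}}{\sqrt n}+\rho_\phi\beta\sqrt{\frac{\log(1/\delta)}{n}}\right)+\epsilon .
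\tag{3.2}
$$

Inequality (3.2) is the theorem of Jiang et al. They define $O(\cdot)$ asymptotically, and we have made the threshold on $n$ explicit. If $\beta\ge1$, every $n\ge2$ is covered. The proof occupies Appendices A.1 and A.2.

The following strengthening is proved in Appendix A.3. Neither theorem relies on the other.

**Theorem 3.4.** *Let Assumption 3.2 hold, and fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\Delta_n\le 9\rho_\phi\beta\sqrt{\frac{p\log(16L)+\log(1/\delta)}{n}}+\epsilon .
\tag{3.3}
$$

*In particular, (3.2) holds whenever $n\ge2/(dL\beta^2)$.*

**Remark 3.5.** All the proofs in the table share the layer-by-layer estimate and the reduction to a uniform deviation. The table lists what each needs in addition.

| Proof | Further ingredients | $n$ in the logarithm |
|---|---|---|
| Jiang et al. (2018) | McDiarmid, symmetrization, contraction, covering numbers, Dudley | yes |
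| Following Arora et al. (2017) | a net, a bound on its size, Hoeffding, union bound | yes |
| Theorem 3.3 | identity (2.1), Hoeffding, Markov | yes |
| Following Long and Sedghi (2020) | covering numbers at all scales, Giné–Guillou inequality | no |
| Theorem 3.4 | identity (2.1), Hoeffding, Markov, one extremal pair | no |

**Remark 3.6.** The form (3.2) needs some threshold on $n$, because its logarithm is negative for $n<1/(dL^2\beta^2)$. Below our thresholds we claim only (3.1) and (3.3).

Even there, we recover what the original covering argument yields. That argument has an additive term $16\rho_\phi/n$. Its logarithm is $\log(1+\sqrt d\,nL\beta)$, once the sup-norm covering radius is converted to the Euclidean radius used in the entropy integral. If $n\beta\ge1$, then (3.1) with $s=1/(n\beta)$ has the additive term $8\rho_\phi/n$ and the logarithm $\log(nL\beta)$. If $n\beta<1$, then (A.1), (A.2) and Lemma A.1 below give $\Delta_n\le4\rho_\phi\beta+\epsilon\le 4\rho_\phi/n+\epsilon$ almost surely.

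## 4 Conclusion

The generalization bound for GANs with spectrum control follows from the convexity of the weight set and the Lipschitz dependence of the discriminator on its weights. These two facts give every discriminator a neighborhood of known volume. Hoeffding's and Markov's inequalities then yield both the original bound and a sharper one whose logarithmic factor depends only on the depth.

## A Proofs in Section 3

We quote one result (Hoeffding, 1963). If $X$ is the average of $n$ independent random variables, each with values in an interval of length $\ell$, then for all $a>0$ and $\lambda\in\mathbb R$,

$$
\mathbb P(|X-\mathbb EX|>a)\le2e^{-2na^2/\ell^2},\qquad \mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\ell^2/(8n)} .
$$

### A.1 Reduction and Volume Estimate

For $V,W\in K$, define

$$
g_W=\frac{\phi\circ\mathcal A\circ D_W}{2\rho_\phi\beta},\qquad
Z(W)=\mathbb E_\mu g_W-\mathbb E_{\hat\mu_n}g_W,\qquad
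r(V,W)=\sup_{\|x\|_2\le B_x}|g_V(x)-g_W(x)| .
$$

Then $r$ is a pseudometric, and

$$
|Z(V)-Z(W)|\le2\,r(V,W).
\tag{A.1}
$$

We begin with the usual reduction (Zhang et al., 2017; Jiang et al., 2018). Replacing $\hat\mu_n$ by $\mu$ adds $2\rho_\phi\beta Z(W)$ to the term $f=\mathcal A\circ D_W$ in Definition 3.1. So for every $\nu$,

$$
2\rho_\phi\beta\,\inf_KZ\ \le\ d_{\mathcal F,\phi}(\mu,\nu)-d_{\mathcal F,\phi}(\hat\mu_n,\nu)\ \le\ 2\rho_\phi\beta\,\sup_KZ .
$$

Use the upper bound for $\nu_n$ and the lower bound for each $\nu\in\mathcal D_G$. The near-optimality of $\nu_n$ then gives

$$
\Delta_n\le2\rho_\phi\beta\Big(\sup_KZ-\inf_KZ\Big)+\epsilon .
\tag{A.2}
$$

**Lemma A.1.** *The values $g_W(x)$, for $W\in K$ and $\|x\|_2\le B_x$, lie in one interval of length $1$, so $r\le1$. For $W\in K$ and $s\in(0,1]$, the ball $N_s(W)=\{V\in K:r(V,W)\le s\}$ satisfies*

$$
\pi(N_s(W))\ge(s/L)^p .
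$$

*Proof.* The input to $W_i$ has norm at most $B_x\prod_{k<i}B_{W_k}$. In particular $|D_W(x)|\le\beta$, which gives the first claim.

The part of the network after $W_i$ is $\prod_{k>i}B_{W_k}$-Lipschitz. Replacing $W_i$ by $V_i$ therefore moves the output by at most $\beta\|V_i-W_i\|_2/B_{W_i}$. Replacing the matrices one at a time gives

$$
r(V,W)\le\sum_{i=1}^L\frac{\|V_i-W_i\|_2}{2B_{W_i}} .
\tag{A.3}
$$

If $V\in(1-t)W+tK$, each summand is at most $t$. Take $t=s/L$ and apply (2.1). ∎

By (A.1) and (A.3), both $r$ and $Z$ are continuous in the weights. Moreover, $Z$ is jointly continuous in the weights and the sample, so Fubini's theorem applies below.

### A.2 Proof of Theorem 3.3

*Proof.* Choose $a>0$ with $2e^{-2na^2}=\delta(s/L)^p$, and let $S=\{V\in K:|Z(V)|>a\}$. Fubini's theorem and Hoeffding's inequality give

$$
\mathbb E\,\pi(S)\le\delta(s/L)^p .
$$

By Markov's inequality, $\pi(S)<(s/L)^p$ with probability at least $1-\delta$. On this event, Lemma A.1 shows that every ball $N_s(W)$ contains a point outside $S$. By (A.1), $|Z(W)|\le a+2s$ for all $W\in K$. Now (A.2) gives $\Delta_n\le4\rho_\phi\beta(a+2s)+\epsilon$, which is (3.1).

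For (3.2), take $s=1/\sqrt n$ and use $p\le d^2L$. The condition on $n$ gives

$$
(\sqrt{dn}\,L\beta)^2\ge L\sqrt n\ge\sqrt2 .
$$

Hence both $\log(L/s)$ and $1$ are $O(\log(\sqrt{dn}\,L\beta))$, and (3.2) follows from (3.1). ∎

### A.3 Proof of Theorem 3.4

*Proof.* Put $H=2p\log(16L)+\log(1/\delta)$ and $\lambda=\sqrt{2nH}$, and read $0/0$ as $0$. On the ball $\|x\|_2\le B_x$, the function $(g_V-g_{V'})/r(V,V')$ takes values in $[-1,1]$. By Hoeffding's exponential moment bound, the integrand in (A.4) therefore has expectation at most $e^{\lambda^2/(2n)}=e^H$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$
\iint\exp\left(\lambda\,\frac{Z(V)-Z(V')}{r(V,V')}\right)d\pi(V)\,d\pi(V')\le\frac{e^H}{\delta}.
\tag{A.4}
$$

Fix a sample satisfying (A.4), and let

$$
M=\max_{W,W'\in K}\frac{Z(W)-Z(W')}{\sqrt{r(W,W')}} .
$$

The maximum exists because, by (A.1), the quotient is continuous even where $r=0$. Suppose that $M>0$. Take a maximizing pair $(W,W')$, and put $u=r(W,W')\in(0,1]$. For $V\in N_{u/16}(W)$ and $V'\in N_{u/16}(W')$, the definition of $M$ and the triangle inequality give

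$$
Z(V)-Z(V')\ge M\sqrt u-2M\sqrt{u/16}=\frac{M\sqrt u}{2},\qquad r(V,V')\le\frac{9u}{8}.
$$

By Lemma A.1, these pairs have measure at least $(u/(16L))^{2p}$. Restrict the integral in (A.4) to them and take logarithms:

$$
\frac{4\lambda M}{9\sqrt u}\le2H+2p\log\frac1u\le2H\left(1+\log\frac1{\sqrt u}\right)\le\frac{2H}{\sqrt u}.
$$

The last two steps use $2p\le H$ and $1+\log y\le y$. The unknown scale $u$ cancels, leaving $M\le\frac92\sqrt{H/(2n)}$. This bound also holds if $M=0$. Since $r\le1$, we have $\sup_KZ-\inf_KZ\le M$, and (A.2) gives (3.3).

Finally, $n\ge2/(dL\beta^2)$ implies $(\sqrt{dn}\,L\beta)^8\ge(2L)^4\ge16L$. Thus $\log(16L)\le8\log(\sqrt{dn}\,L\beta)$, and (3.2) follows. ∎
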